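# Topology Inference for Consensus Networks: Hub Amplification of Sensor Noise and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately, in spectral norm, the topology matrix of a directed consensus network on $n$ nodes can be inferred from one noisy trajectory of length $T$. The process and sensor noises are isotropic Gaussian with known variances, and $r$ is the ratio of sensor to process variance. Over row-stochastic matrices with column sums at most $h$, and over all initial states, the minimax error is of order

$$\sqrt{(1+r)(1+rh)\,n/T},$$

provided that $n\ge100$ and $T\ge C(1+r)^2n^2$. Thus hubs amplify sensor noise for every estimator. When $r=1$ and hubs are unrestricted, a small fixed accuracy takes $\Theta(n^2)$ observations, whereas $O(n\log^2 n)$ suffice with exact sensors. The causality-based estimator of Li, He, Chen and Guan attains the rate when $(1+r)(1+rh)\ge\log T$, and a residual correction attains it otherwise. Neither bound needs a spectral gap. Finally, for every system matrix and a standard Gaussian initial state, the variance of the linearized causality-based estimator is at most $8(1+r)^2$ times the Cramér–Rao bound. An example shows that this factor has the right order.

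## I. Introduction

In a consensus network, each node repeatedly replaces its state by a weighted average of the states it receives. The weights record who influences whom, and topology inference seeks to recover them from observed states. Often only one trajectory is available, and the sensors that record it are noisy.

Li, He, Chen and Guan [1] study this problem for directed networks. Their causality-based estimator subtracts the sensor variance from the sample covariance before solving the least squares equations. For fixed $n$, they state error bounds of order $T^{-1/2}$ for asymptotically stable networks and $\sqrt{\log T/T}$ for marginally stable ones. For stable systems, Zhang et al. [2] later obtained bounds of order $\sqrt{n/T}$, up to logarithms and system-dependent constants. This is the order known for exact sensors.

***Motivations:*** These results suggest that sensor noise no stronger than the process noise costs only a constant factor. However, the analysis in [1] uses $\|W\|\le1$ for the topology matrix $W$. A row-stochastic matrix has this property only if it is doubly stochastic. For a directed star, the Laplacian rule considered in [1] can give $\|W\|=\sqrt n$.

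The difference matters because the error of a hub's sensor enters the regression equations of all its followers at once. One might hope that a better estimator avoids this effect, since the followers provide many additional measurements of the hub. We show that no estimator does so in the worst case.

***Contributions:*** The noises are isotropic Gaussian with known variances throughout. Let $\kappa=(1+r)(1+rh)$.

- For $n\ge100$ and $T\ge(1+r)^2n^2$, every estimator has worst-case error at least $c\sqrt{\kappa n/T}$. The hard networks reach consensus in four noise-free steps, so the obstruction is not slow mixing.
- We prove matching upper bounds for $T\ge C(1+r)^2n^2$, uniformly over the networks and their initial states. The minimax rate has no logarithmic penalty for marginal stability.
- For each system matrix and a standard Gaussian initial state, we compare the linearized estimator of [1] with the Cramér–Rao bound. The supremum of the variance ratio lies between $1+r+r^2$ and $8(1+r)^2$.

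***Organization:*** Section II reviews earlier work, and Section III formulates the problem. Sections IV and V give the lower and upper bounds. Section VI treats individual networks, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

*Inference with exact sensors.* Simchowitz et al. [3] and Sarkar and Rakhlin [4] bound the least squares error without mixing assumptions. Jedra and Proutiere [5] give system-specific lower bounds, and Zhou and Tu [6] give upper bounds guided by the central limit theorem. These works assume that the state is observed exactly.

*Inference with noisy sensors.* Subtracting the sensor covariance is the classical method of bias compensation [7]. Patriota et al. [8] prove its asymptotic normality for stable vector autoregressions. The closest finite-sample result is [2]. It assumes $\|W^t\|\le\psi\rho^{t-1}$ with $\rho<1$, requires $T$ of order at least $n^3$, and gives an upper bound containing the factor $\psi\ge\|W\|$. It does not address whether this factor is necessary. Our residual correction has the form used for hypothesis testing in sparse stable models by Lyu et al. [9]. It is also related to lag augmentation for unit roots [10].

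*Lower bounds with noisy sensors.* Dalle and De Castro [11] prove minimax lower bounds for sparse, partially observed autoregressions with $\|W\|<1$, including the dependence on the noise ratio. Their class excludes the amplification studied here. The hardness results in [12], [13] come from poor controllability or observability. In our model, every node is directly excited and directly measured. To our knowledge, the necessity of the hub factor and the resulting minimax rate are new.

## III. Preliminaries and Problem Formulation

### A. Notation and Standard Tools

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$. The all-one vector is $\mathbf 1$, and $e_i$ is a coordinate vector. The symbols $c,C,C_0$ denote positive absolute constants, and $c,C$ may change between lines. We assume $n\ge2$ and $T\ge3$, and put $\ell=\log T$.

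**Lemma 1 (Known results).**

(a) [14] Let $Z$ be a $p\times q$ standard Gaussian matrix with $p\le q$. With probability at least $1-2e^{-u^2/2}$, its singular values lie within $\sqrt p+u$ of $\sqrt q$.

(b) [15] For a standard Gaussian matrix $Z$ and fixed $A,B$,
$$\mathbb E\|AZB\|\le\|A\|_F\|B\|+\|A\|\|B\|_F .$$

(c) [16, Theorem 1] Let the vector $z_t$ be $\mathcal F_{t-1}$-measurable. Let $\zeta_t$ be $\mathcal F_t$-measurable and $N(0,1)$ given $\mathcal F_{t-1}$. Put $V=I+\sum_{t<T}z_tz_t^{\mathsf T}$. With probability at least $1-\delta$,
$$\Big\|V^{-1/2}\sum_{t<T}\zeta_tz_t\Big\|^2\le\log\det V+2\log(1/\delta).$$

(d) (Varshamov–Gilbert and Fano; see [17].) The cube $\{\pm1\}^d$ contains at least $e^{d/8}$ points at pairwise Hamming distance at least $d/4$. If $K$ distributions each have Kullback–Leibler divergence at most $D$ from one reference distribution, every test among them has average error probability at least $1-(D+\log2)/\log K$.

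### B. System Model

As in [1], the states and observations satisfy
$$x_{t+1}=Wx_t+\theta_t,\qquad y_t=x_t+\upsilon_t. \tag{1}$$
The noises $\theta_t\sim N(0,\sigma_\theta^2I)$ and $\upsilon_t\sim N(0,\sigma_\upsilon^2I)$ are all independent, with known variances and $\sigma_\theta>0$. We rescale so that $\sigma_\theta=1$ and $\sigma_\upsilon^2=r$. The standing assumption of [1] is $r\le1$, while we allow every $r\ge0$. Except in Section VI, the initial state $x_0$ is an arbitrary unknown vector.

For $1\le h\le n$, let $\mathcal W(h)$ be the set of nonnegative matrices whose rows sum to one and whose columns sum to at most $h$. A column sum is the total weight that the network places on one node, so $h$ limits the size of a hub. The class $\mathcal W(1)$ consists of the doubly stochastic matrices, and $\mathcal W(n)$ of all row-stochastic matrices. Every $W\in\mathcal W(h)$ satisfies
$$\|W\|^2\le h,\qquad \|W^t\|_F^2\le n\quad(t\ge0). \tag{2}$$

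Define the windows $Y_j=[y_j,\dots,y_{j+T-1}]$, and define $X_j,\Theta_j,\Upsilon_j$ in the same way. Then
$$\Omega_j:=Y_{j+1}-WY_j=\Theta_j+\Upsilon_{j+1}-W\Upsilon_j. \tag{3}$$
We also write $\Gamma_j=X_jX_j^{\mathsf T}$.

### C. The Estimator and the Problem of Interest

Put
$$G_j=Y_jY_j^{\mathsf T}-rTI,\qquad \widehat W_j=Y_{j+1}Y_j^{\mathsf T}G_j^{-1}.$$
The **causality-based estimator** of [1] is $\widehat W_c=\widehat W_0$. By (3),
$$\widehat W_j-W=\Psi_jG_j^{-1},\qquad \Psi_j=\Omega_jY_j^{\mathsf T}+rTW. \tag{4}$$

The *minimax error* $\varepsilon^*$ is the infimum of all $\varepsilon$ for which some estimator based on $y_0,\dots,y_{T+1}$ satisfies
$$\sup_{W\in\mathcal W(h),\;x_0}\Pr\{\|\widehat W-W\|>\varepsilon\}\le\tfrac14 .$$
We will express it through
$$\kappa=(1+r)(1+rh).$$

## IV. The Lower Bound

### A. A Family of Networks with a Confounded Hub

The network has $m$ background nodes, one hub and $k$ followers, listed in this order. Let $a=(e_1-e_2)/\sqrt2\in\mathbb R^m$ and
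$$\mathcal X=\{\xi\in\mathbb R^m:\ \xi_1=\xi_2=0,\ \mathbf 1^{\mathsf T}\xi=0\}.$$
For $\xi\in\mathcal X$, define
$$W_\xi=\begin{bmatrix}\frac1m\mathbf 1\mathbf 1^{\mathsf T}+\xi a^{\mathsf T}&0&0\\[2pt] e_1^{\mathsf T}&0&0\\[2pt] \mathbf 1_k\big(\frac1{2m}\mathbf 1-\beta\xi\big)^{\mathsf T}&\frac12\mathbf 1_k&0\end{bmatrix},\qquad \beta=\frac1{2\sqrt2\,(1+\|\xi\|^2)}. \tag{5}$$

The hub copies node 1. The perturbation $\xi a^{\mathsf T}$ changes how strongly the other background nodes listen to node 1, and hence changes their correlation with the hub. The followers would reveal this change, because together they measure the hub accurately.

The second perturbation, $-\beta\xi$, cancels that effect exactly. The remaining cross-covariances that identify $\xi$ must be read through a few noisy sensors. Yet the second perturbation is repeated in $k$ rows, so its spectral norm is $\beta\sqrt k\,\|\xi\|$.

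The square of the background block is $\mathbf 1\mathbf 1^{\mathsf T}/m$. Without noise, the whole network therefore reaches consensus in four steps.

### B. The Bound for All Estimators

**Theorem 1 (Hubs amplify sensor noise).** Let $n\ge100$, $1\le h\le n$, $r\ge0$ and $T\ge(1+r)^2n^2$.

(a) For every estimator $\widehat W$, there are $W\in\mathcal W(h)$ and $x_0$ such that, with probability at least $1/2$,
$$\|\widehat W-W\|\ge\frac1{600}\sqrt{\frac{\kappa n}{T}}.$$

(b) For every estimator $\hat\mu$ of the vector of column sums $\mu=W^{\mathsf T}\mathbf 1$, there are $W\in\mathcal W(n)$ and $x_0$ such that, with probability at least $1/2$,
$$\frac{\|\hat\mu-\mu\|}{\sqrt n}\ge\frac n{900}\sqrt{\frac{r(1+r)}T}.$$

*Proof.* See Appendix A. ∎

Part (b) shows that the difficulty already appears in estimating the total influence of each node. The entries of $\mu$ average to one. For $r=1$, the worst-case root mean square error is at least of order $n/\sqrt T$. For $r=0$, Theorem 3 below gives order $\sqrt{n/T}$.

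## V. Inference Performance Analysis: Matching Upper Bounds

We first control the sample matrices uniformly over the network and its initial state. Write $\Upsilon_i=\sqrt r\,\tilde\Upsilon_i$, where $\tilde\Upsilon_i$ is standard Gaussian.

**Lemma 2 (Sample matrices).** Suppose that $W$ satisfies (2) and $T\ge C_0n\ell$. For every $x_0$, the following hold together with probability at least $1-e^{-n}$.

(a) For all $Z,Z'\in\{\Theta_0,\Theta_1,\tilde\Upsilon_0,\tilde\Upsilon_1,\tilde\Upsilon_2\}$,
$$\|ZZ'^{\mathsf T}-\mathbb E ZZ'^{\mathsf T}\|\le C\sqrt{nT}.$$
The mean is $TI$ if $Z=Z'$ and zero otherwise.

(b) For $0\le j\le i\le1$, we have $\Gamma_j\succeq\frac T8I$ and $\|\Theta_iX_j^{\mathsf T}\Gamma_j^{-1/2}\|\le C\sqrt{n\ell}$.

(c) For $i\in\{0,1,2\}$ and $j\in\{0,1\}$, we have $\|\Upsilon_iX_j^{\mathsf T}\Gamma_j^{-1/2}\|\le C\sqrt{rn}$.

*Proof.* See Appendix B. ∎

Only the process noise carries a logarithm in this lemma. As a result, the logarithm is added to the hub factor in the next bound and does not multiply it.

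**Theorem 2 (Error of the causality-based estimator).** Let $W\in\mathcal W(h)$, let $x_0$ be arbitrary, and suppose that $T\ge C_0n(\ell+r^2)$. With probability at least $1-e^{-n}$,
$$\|\widehat W_c-W\|\le C\sqrt{\frac{(\kappa+\log T)\,n}{T}}.$$

*Proof.* See Appendix C. ∎

This matches Theorem 1 when $\kappa\ge\log T$. For the remaining case, form the residuals $\widehat\Omega_j=Y_{j+1}-\widehat W_jY_j$ and define the **residual-corrected estimator**
$$\widehat W_d=(1+r)\widehat W_1+\frac1T\widehat\Omega_1\widehat\Omega_0^{\mathsf T}. \tag{6}$$

**Theorem 3 (Removing the logarithm).** Let $W\in\mathcal W(h)$, let $x_0$ be arbitrary, and suppose that $\kappa\le\ell$ and $T\ge C_0n\ell^2$. With probability at least $3/4$,
$$\|\widehat W_d-W\|\le C\sqrt{\kappa n/T}.$$

*Proof.* See Appendix D. ∎

**Corollary 1 (Minimax rate).** For $n\ge100$, $1\le h\le n$, $r\ge0$ and $T\ge C(1+r)^2n^2$,
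$$c\sqrt{\frac{(1+r)(1+rh)\,n}{T}}\le\varepsilon^*\le C\sqrt{\frac{(1+r)(1+rh)\,n}{T}}.$$

*Proof.* Theorem 1 gives the lower bound. Since $\ell^2\le3\sqrt T$, the hypothesis on $T$ implies the length conditions of Theorems 2 and 3. Use $\widehat W_c$ if $\kappa\ge\ell$ and $\widehat W_d$ otherwise. ∎

In particular, let $h=n$ and let $\varepsilon$ be below a small absolute constant. For $r=1$, accuracy $\varepsilon$ takes $\Theta(n^2/\varepsilon^2)$ observations. For $r=0$, Theorem 3 shows that $O(n/\varepsilon^2+n\log^2n)$ suffice. Sensor noise begins to dominate the minimax error at $r\approx1/h$, which can lie far inside the range $r\le1$ assumed in [1].

**Remark 1.** The proofs of Theorems 2 and 3 use only (2). They therefore also cover the stable matrices $\alpha W$ with $0<\alpha<1$, and signed matrices whose absolute row and column sums are at most $1$ and $h$.

## VI. Extended Discussions

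### A. The Limit at Each Individual Network

A minimax estimator may still be inefficient on particular networks. We now compare $\widehat W_c$ with the information bound at each $W$. In this section, $W$ is an arbitrary real matrix with unconstrained entries, $x_0\sim N(0,I)$ is independent of the noises, and the data are $y_0,\dots,y_T$.

Put $\bar\Gamma=\mathbb E\Gamma_0=\mathbb EG_0$ and $N=(1+r)I+rWW^{\mathsf T}$. Replacing $G_0$ in (4) by its mean gives the *linearized error* $\Psi_0\bar\Gamma^{-1}$. Let $\mathcal I(E)$ be the Fisher information at $W$ in the direction $E$. For a linear functional $\langle L,W\rangle$, define
$$v_c(L)=\operatorname{Var}\langle L,\Psi_0\bar\Gamma^{-1}\rangle,\qquad v_*(L)=\sup_{E\ne0}\frac{\langle L,E\rangle^2}{\mathcal I(E)},\qquad v_0(L)=\operatorname{tr}(L^{\mathsf T}NL\bar\Gamma^{-1}).$$
Thus $v_*$ is the Cramér–Rao bound. If $W$ has spectral radius below one, $Tv_c$ tends to the variance in the central limit theorem for $\widehat W_c$ [8]. For other $W$, our statements concern the linearized error only.

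**Theorem 4 (Efficiency at every network).** For all $W$, $L$, $T$ and $r$,
$$\frac{v_0(L)}{4(1+r)}\le v_*(L)\le v_c(L)\le2(1+r)\,v_0(L).$$
In particular, $v_c(L)\le8(1+r)^2v_*(L)$.

*Proof.* See Appendix E. ∎

For $r\le1$, the loss is at most an absolute constant, whatever the dimension, norm or stability of $W$.

The theorem also exhibits amplification at the directed star $W=\mathbf 1e_1^{\mathsf T}$. There, $\bar\Gamma$ is $TI$ plus a multiple of $\mathbf 1\mathbf 1^{\mathsf T}$. For a unit vector $u\perp\mathbf 1$ and $L=\mathbf 1u^{\mathsf T}/\sqrt n$, we obtain $v_0(L)=(1+r+rn)/T$. Passing from $r=0$ to $r=1$ multiplies the Cramér–Rao bound by a factor of order $n$.

### B. A Network Where the Loss Occurs

Although the followers cannot improve the worst-case rate, they can help with particular functionals.

**Theorem 5 (Two stars).** For every $k\ge1$, there are a nonnegative matrix $W$ on $2k+2$ nodes with $W^2=0$, and a matrix $L$, such that
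$$\frac{v_c(L)}{v_*(L)}\ge(1+r+r^2)\left(\frac{1-1/T}{1+(1+r)/k}\right)^2.$$

*Proof.* See Appendix F. ∎

Since $1+r+r^2\ge\frac34(1+r)^2$, the order $(1+r)^2$ in Theorem 4 cannot be reduced.

## VII. Conclusions

We determined the minimax spectral-norm error for directed consensus networks with known isotropic Gaussian noises, for $n\ge100$ and $T\ge C(1+r)^2n^2$. Sensor noise and hub size enter through their product, and together they can raise the required trajectory length from nearly linear to quadratic in $n$. In this range, the worst-case error of the estimator in [1] can be improved by at most a constant factor whenever $\kappa\ge\log T$.

Three questions are not settled here: i) the minimax rate for shorter trajectories, where the nonnegativity of the weights becomes informative; ii) whether $\widehat W_c$ itself attains the rate when $\kappa<\log T$; iii) the rate when the weights are known to follow the Laplacian rule, since the family (5) uses general consensus weights.

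## Appendix

### A. Proof of Theorem 1

We use two versions of (5).

- *Without a hub.* Keep only the background block, with $m=n$, and put $\lambda=1+r$.
- *With a hub.* For $h\ge3$ and $r>0$, take $k=\lceil h/4\rceil$, $m=n-k-1$ and $\lambda=r$.

*Part 1: The packing.* Let $d=\lfloor(m-2)/2\rfloor$. Since $n\ge100$, we have $d\ge n/3$, and $k\le m$ in the version with a hub. Put
$$\eta^2=\frac{\lambda(1+r)}{200\,T}\le\frac1{n^2}.$$
For each sign vector $\sigma$ in the packing of Lemma 1(d), let $\xi=\eta(0,0,\sigma,-\sigma)$, padded with a zero if necessary. These vectors lie in $\mathcal X$, have a common norm $s$, and are at pairwise distance at least $s$. Moreover,
$$\frac{\lambda(1+r)n}{300\,T}\le s^2=2d\eta^2\le1. \tag{7}$$
The value of $\beta$ is common to the family and lies in $[1/6,1/2]$.

Since $\eta\le1/m$, all entries of $W_\xi$ are nonnegative. Its rows sum to one, and its background block is doubly stochastic. With a hub, each background column sums to at most $2+k/m\le3$, and the hub column sums to $k/2\le h$. Hence $W_\xi\in\mathcal W(h)$ in both versions.

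*Part 2: Reduction to independent blocks.* Generate $x_0$ by running the network from $x_{-3}=0$. A lower bound on the average error probability with this random initial state implies the same bound for some fixed pair $(\xi,x_0)$.

Use the orthogonal decomposition $\mathbb R^m=\mathbb Ra\oplus\mathcal X\oplus\mathcal M$, where $\mathcal M=\operatorname{span}\{\mathbf 1,e_1+e_2\}$. Write the background state accordingly as $p_ta+q_t+z_t$. The process $(z_t)$ is driven only by the $\mathcal M$-component of the noise, and its law does not depend on $\xi$.

Subtract the contribution of $(z_t)$ from the hub and follower states, and call the results $g_t$ and $u_t$. This subtraction does not depend on $\xi$. For $t\ge-2$, we have $p_t\sim N(0,1)$ and
$$\begin{aligned}
q_{t+1}&=\xi p_t+\text{noise},\\
g_{t+1}&=p_t/\sqrt2+\text{noise},\\
u_{t+2}&=\mathbf 1_k\big(\tfrac12g_{t+1}-\beta\xi^{\mathsf T}q_{t+1}\big)+\text{noise}.
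\end{aligned}$$
The noises are independent standard Gaussians in the respective spaces. Different values of $t$ use disjoint noise coordinates, so the blocks $(p_t,g_{t+1},u_{t+2},q_{t+1})$ are i.i.d. Without a hub, $g$ and $u$ are omitted.

The sensors add independent $N(0,rI)$ noise to each block. The observations are a fixed function of the $T+4$ noisy blocks with $-2\le t\le T+1$, the process $(z_t)$, and the $\mathcal M$-component of the sensor noise. The last two are independent of the blocks and carry no information about $\xi$.

*Part 3: Divergence.* The choice of $\beta$ gives
$$\operatorname{Cov}(q_{t+1},u_{t+2})=\Big(\frac1{2\sqrt2}-\beta(1+s^2)\Big)\xi\mathbf 1_k^{\mathsf T}=0.$$
A noisy block therefore has covariance
$$\begin{bmatrix}\Sigma&\phi\xi^{\mathsf T}\\ \xi\phi^{\mathsf T}&(1+r)I+\xi\xi^{\mathsf T}\end{bmatrix}.$$
With a hub, $\phi=(1,1/\sqrt2,0,\dots,0)^{\mathsf T}$ and $\Sigma\succeq rI$. Without a hub, $\phi=1$ and $\Sigma=1+r$. In both cases $\Sigma$ depends on $\xi$ only through $s$, and
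$$\gamma:=\phi^{\mathsf T}\Sigma^{-1}\phi\le\frac3{2\lambda}.$$

Take the centered Gaussian with covariance $\operatorname{diag}(\Sigma,(1+r)I)$ as the common reference. By the Schur complement formula, the divergence of one block from it is
$$\frac12\Big[\frac{s^2}{1+r}-\log(1+w)\Big],\qquad w=\frac{(1-\gamma)s^2}{1+r}.$$
Put
$$\zeta=\frac{3s^2}{2\lambda(1+r)}=\frac{3d}{200\,T}\le\frac12.$$
Then $\gamma s^2/(1+r)\le\zeta$, so $w\ge-\zeta$. Since $s\le1$ and $\lambda\le1+r$, we also have $w^2\le\max\{\zeta^2,s^4/(1+r)^2\}\le\zeta$. The inequality $-\log(1+w)\le-w+w^2$, valid for $w\ge-1/2$, bounds the divergence by $\zeta$.

The total divergence is at most $(T+4)\zeta\le0.03d$. By Lemma 1(d), every test for $\xi$ has average error probability at least
$$1-\frac{0.03d+\log2}{d/8}>\frac12.$$

*Part 4: Separation.* Choosing the nearest member of the family turns an estimator into a test. Its error is thus at least half the separation of the family, with probability at least $1/2$.

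If $h<3$ or $rh\le1$, then $\kappa\le3(1+r)^2$. Use the version without a hub, whose separation is at least $s$. By (7), $s^2/4\ge\kappa n/(3600\,T)$.

Otherwise, $\kappa\le2r(1+r)h$. Use the version with a hub, whose follower rows give separation at least $\beta\sqrt k\,s\ge\sqrt h\,s/12$. By (7), the square of half this quantity is at least $\kappa n/(345600\,T)$. This proves (a).

Part (b) is trivial for $r=0$. For $r>0$, use the version with a hub and $h=n$. The column-sum vectors are at pairwise distance $k\beta\|\xi-\xi'\|\ge ns/24$. Halving this distance and applying (7) proves (b). ∎

### B. Proof of Lemma 2

We use a fixed finite number of events. By enlarging $C$ and $C_0$, each can be given failure probability at most $e^{-Kn}$ for any absolute constant $K$. We choose $K$ so that the total is at most $e^{-n}$.

*Part (a).* If $Z=Z'$, apply Lemma 1(a). If $Z$ and $Z'$ are independent, apply it to the matrix obtained by stacking them. Otherwise, they are windows of one sequence shifted by one or two steps. Splitting the columns by their index modulo 3 gives three products of independent matrices.

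*Part (b).* It suffices to treat $j=0$, since the case $j=1$ follows by conditioning on $x_1$.

Write $X_0=D+\Xi$, where $D$ has the deterministic columns $W^tx_0$. By (2), $\mathbb E\|\Xi\|_F^2\le nT^2$. Gaussian concentration then gives $\|\Xi\|\le CnT\le T^2$.

Let $\Phi$ have at most $n$ orthonormal rows spanning the row space of $D$, and set
$$Z=\begin{bmatrix}T^3\Phi\\ T\Xi\end{bmatrix}.$$
Column $t$ of $Z$ depends only on $\theta_0,\dots,\theta_{t-1}$. Since $\|Z\|\le2T^3$, we have $\log\det(I+ZZ^{\mathsf T})\le Cn\ell$. Apply Lemma 1(c) to $u^{\mathsf T}\theta_{t+i}$ for each $u$ in a $1/2$-net of the unit sphere with at most $5^n$ points. This gives
$$\|\Theta_iZ^{\mathsf T}(I+ZZ^{\mathsf T})^{-1/2}\|\le C\sqrt{n\ell},\qquad i=0,1.$$

For $v\in\mathbb R^n$, we have $X_0^{\mathsf T}v=Z^{\mathsf T}b$ with $b=(T^{-3}\Phi D^{\mathsf T}v,\;T^{-1}v)$. The bound $\|D^{\mathsf T}v\|\le\|X_0^{\mathsf T}v\|+T^2\|v\|$ implies $\|b\|\le\|X_0^{\mathsf T}v\|+2\|v\|/T$. Hence, for all $v$,
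$$\|\Theta_iX_0^{\mathsf T}v\|\le C\sqrt{n\ell}\,\big(\|X_0^{\mathsf T}v\|+\|v\|/T\big). \tag{8}$$
This estimate does not involve the size of $x_0$.

For a unit vector $u$, take $v=W^{\mathsf T}u$ and $\alpha=\|X_0^{\mathsf T}v\|$. Then $\|v\|\le\sqrt n\le T$. Using $X_1=WX_0+\Theta_0$, part (a) and (8), we obtain
$$\|X_1^{\mathsf T}u\|^2\ge\alpha^2-C\sqrt{n\ell}\,(\alpha+1)+T/2\ge T/4.$$
The same argument with horizon $T-1$ gives
$$\Gamma_0\succeq\sum_{t=1}^{T-1}x_tx_t^{\mathsf T}\succeq\frac{T-1}4I\succeq\frac T8I.$$
Taking $v=\Gamma_0^{-1/2}u$ in (8) completes (b).

*Part (c).* The sensor noise is independent of the states, and $X_j^{\mathsf T}\Gamma_j^{-1/2}$ has orthonormal columns. Given the states, the product in (c) is therefore an $n\times n$ matrix with independent $N(0,r)$ entries. Apply Lemma 1(a). ∎

### C. Proof of Theorem 2

Work on the event of Lemma 2, and let $j\in\{0,1\}$. We use repeatedly that $1$, $r$, $(1+r)^2$, $rh$ and $r^2h$ are all at most $\kappa$.

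The identity
$$G_j-\Gamma_j=X_j\Upsilon_j^{\mathsf T}+\Upsilon_jX_j^{\mathsf T}+(\Upsilon_j\Upsilon_j^{\mathsf T}-rTI)$$
gives
$$\|\Gamma_j^{-1/2}G_j\Gamma_j^{-1/2}-I\|\le C(\sqrt r+r)\sqrt{n/T}\le\tfrac12. \tag{9}$$
By (3) and Lemma 2(b)–(c),
$$\|\Omega_iX_j^{\mathsf T}\Gamma_j^{-1/2}\|\le C\sqrt{n(\kappa+\ell)},\qquad j\le i\le1. \tag{10}$$

Next, expand
$$\Psi_j=\Omega_jX_j^{\mathsf T}+(\Theta_j+\Upsilon_{j+1})\Upsilon_j^{\mathsf T}-W(\Upsilon_j\Upsilon_j^{\mathsf T}-rTI).$$
By Lemma 2(a), the last two terms have norm at most $C\sqrt{nT\kappa}$. Therefore $\|\Psi_j\Gamma_j^{-1/2}\|\le C\sqrt{n(\kappa+\ell)}$.

Let $\Delta_j=\widehat W_j-W$. By (4),
$$\Delta_j\Gamma_j^{1/2}=\Psi_j\Gamma_j^{-1/2}\big(\Gamma_j^{-1/2}G_j\Gamma_j^{-1/2}\big)^{-1}.$$
Together with (9) and $\Gamma_j\succeq TI/8$, this yields
$$\|\Delta_jX_j\|\le C\sqrt{n(\kappa+\ell)},\qquad \|\Delta_j\|\le C\sqrt{n(\kappa+\ell)/T}. \tag{11}$$
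The case $j=0$ is the theorem. ∎

### D. Proof of Theorem 3

Since $r^2\le\kappa\le\ell$, the hypothesis of Theorem 2 holds. On the event of Lemma 2, we may use (10) and (11) with $\kappa+\ell\le2\ell$. Put $\epsilon=\sqrt{n/T}$, so that $\ell\epsilon\le1$.

Substituting $\widehat\Omega_j=\Omega_j-\Delta_jY_j$ in (6) gives $\widehat W_d-W=J_1+J_2+J_3+J_4$, where
$$\begin{aligned}
J_1&=\tfrac1T\Omega_1\Omega_0^{\mathsf T}+rW,&
J_2&=\Delta_1\big[(1+r)I-\tfrac1TY_1\Omega_0^{\mathsf T}\big],\\
J_3&=-\tfrac1T\Omega_1Y_0^{\mathsf T}\Delta_0^{\mathsf T},&
J_4&=\tfrac1T\Delta_1Y_1Y_0^{\mathsf T}\Delta_0^{\mathsf T}.
\end{aligned}$$

*Part 1: Bounding $J_1$.* Expand $\Omega_1\Omega_0^{\mathsf T}$ into nine products using (3). Only $-W\Upsilon_1\Upsilon_1^{\mathsf T}$ has a nonzero mean, and that mean is $-rTW$. After centering, each of the eight products containing at most one factor $W$ has norm at most $C\sqrt{nT\kappa}$, by Lemma 2(a).

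The ninth product is $W\Upsilon_1\Upsilon_0^{\mathsf T}W^{\mathsf T}$. Split the sum over time by parity. Each part has the form $rWZZ'^{\mathsf T}W^{\mathsf T}$, where $Z,Z'$ are independent standard Gaussian matrices with at most $T$ columns. Conditioning on $Z'$ and using Lemma 1(b) and (2),
$$\mathbb E\|WZZ'^{\mathsf T}W^{\mathsf T}\|\le\sqrt n\,\mathbb E\|WZ'\|+\sqrt h\,\mathbb E\|WZ'\|_F\le3\sqrt{nhT}.$$
By Markov's inequality, the ninth product has norm at most $60\sqrt{nT\kappa}$ with probability at least $0.9$. On this event, $\|J_1\|\le C\sqrt\kappa\,\epsilon$.

*Part 2: Bounding $J_2$.* Write $Y_1=WX_0+\Theta_0+\Upsilon_1$. Lemma 2(a) gives
$$\|(\Theta_0+\Upsilon_1)\Omega_0^{\mathsf T}-(1+r)TI\|\le C\sqrt{nT\kappa}.$$
Also,
$$\|\Delta_1W\Gamma_0^{1/2}\|=\|\Delta_1WX_0\|\le\|\Delta_1X_1\|+\|\Delta_1\|\|\Theta_0\|\le C\sqrt{n\ell}.$$
With (10), this gives $\|\Delta_1WX_0\Omega_0^{\mathsf T}\|\le Cn\ell$. Hence $\|J_2\|\le C\sqrt\kappa\,\ell\epsilon^2$.

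*Part 3: Bounding $J_3$ and $J_4$.* By (10) and (11), $\|\Omega_1X_0^{\mathsf T}\Delta_0^{\mathsf T}\|\le Cn\ell$. By Lemma 2(a), $\|\Omega_1\Upsilon_0^{\mathsf T}\|\le C\sqrt{nT\kappa}$. Thus $\|J_3\|\le C\sqrt\kappa\,\ell\epsilon^2$. Finally,
$$\|\Delta_jY_j\|\le\|\Delta_jX_j\|+\|\Delta_j\|\|\Upsilon_j\|\le C\sqrt{(1+r)n\ell}.$$
Since $1+r\le\sqrt\kappa$, we get $\|J_4\|\le C\sqrt\kappa\,\ell\epsilon^2$.

As $\ell\epsilon\le1$, the four terms sum to at most $C\sqrt\kappa\,\epsilon$. The failure probability is at most $0.1+e^{-n}<1/4$. ∎

### E. Proof of Theorem 4

Let $S$ be the lower shift on $\mathbb R^{T+1}$, and put $\mathbf W=S\otimes W$ and $\mathbf A=I-\mathbf W$. The stacked observations $\mathbf y$ have covariance $\mathbf A^{-1}\mathbf A^{-\mathsf T}+rI$. Hence $\boldsymbol\omega=\mathbf A\mathbf y$ has covariance
$$\mathbf N=I+r\mathbf A\mathbf A^{\mathsf T}=\mathbf D-r(\mathbf W+\mathbf W^{\mathsf T}),$$
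where
$$\mathbf D=(1+r)I+r\mathbf W\mathbf W^{\mathsf T}=\operatorname{diag}\big((1+r)I,N,\dots,N\big).$$
Let $\rho=\sqrt{r/(1+r)}$. For every $u$, the arithmetic–geometric mean inequality gives $2r\|u\|\|\mathbf W^{\mathsf T}u\|\le\rho\,u^{\mathsf T}\mathbf Du$. Since $1-\rho\ge1/(2(1+r))$,
$$\frac{\mathbf D}{2(1+r)}\preceq\mathbf N\preceq2\mathbf D. \tag{12}$$

For an $n\times n$ matrix $E$, put $\mathbf F_E=(S\otimes E)\mathbf A^{-1}$. Then $\mathbf F_E\mathbf F_E^{\mathsf T}$ is the covariance of $(0,Ex_0,\dots,Ex_{T-1})$, so
$$\operatorname{tr}(\mathbf F_E^{\mathsf T}\mathbf D^{\pm1}\mathbf F_E)=\operatorname{tr}(E^{\mathsf T}N^{\pm1}E\bar\Gamma). \tag{13}$$

*First inequality.* Keep the transformation $\mathbf A$ fixed and move the true matrix in the direction $E$. The covariance of $\boldsymbol\omega$ then has derivative $\mathbf F_E+\mathbf F_E^{\mathsf T}$. Using $\mathbf N\succeq I$, (12) and (13),
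$$\begin{aligned}
\mathcal I(E)&=\tfrac12\|\mathbf N^{-1/2}(\mathbf F_E+\mathbf F_E^{\mathsf T})\mathbf N^{-1/2}\|_F^2\\
&\le2\|\mathbf N^{-1/2}\mathbf F_E\|_F^2\le4(1+r)\operatorname{tr}(E^{\mathsf T}N^{-1}E\bar\Gamma).
\end{aligned}$$
Choosing $E=NL\bar\Gamma^{-1}$ gives $v_*(L)\ge v_0(L)/(4(1+r))$.

*Second inequality.* Regard $\Psi_0=Y_1Y_0^{\mathsf T}-WG_0$ as a statistic, with $W$ fixed. Under a true matrix $W'$, its mean is $(W'-W)\bar\Gamma(W')$. At $W'=W$, the mean of $\langle L,\Psi_0\bar\Gamma^{-1}\rangle$ therefore has derivative $\langle L,E\rangle$ in the direction $E$. The Cramér–Rao inequality gives $\langle L,E\rangle^2\le v_c(L)\mathcal I(E)$. This also shows that $\mathcal I(E)>0$ for $E\neq0$.

*Third inequality.* Put $M=L\bar\Gamma^{-1}$ and $\mathbf F=\mathbf F_M$. Up to an additive constant, $\langle M,\Psi_0\rangle=\boldsymbol\omega^{\mathsf T}\mathbf F\boldsymbol\omega$. Thus
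$$v_c(L)=\operatorname{tr}(\mathbf N\mathbf F\mathbf N\mathbf F^{\mathsf T})+\operatorname{tr}\big((\mathbf F\mathbf N)^2\big).$$
Since $\bar\Gamma\succeq TI$, we have $T\operatorname{tr}(M^{\mathsf T}NM)\le v_0(L)$. The identity
$$\mathbf F\mathbf N\mathbf F^{\mathsf T}=\mathbf F\mathbf F^{\mathsf T}+r\,SS^{\mathsf T}\otimes MM^{\mathsf T},$$
with (12) and (13), bounds the first trace by $(2+r)v_0(L)$.

The matrix $\mathbf F\mathbf N=\mathbf F+rS\otimes M-rSS^{\mathsf T}\otimes MW^{\mathsf T}$ is block lower triangular. The second trace therefore equals
$$r^2T\operatorname{tr}\big((W^{\mathsf T}M)^2\big)\le r^2T\|W^{\mathsf T}M\|_F^2\le r\,v_0(L).$$
Adding the two bounds finishes the proof. ∎

### F. Proof of Theorem 5

Nodes 1 and 2 have zero rows, and each is copied by its own $k$ followers. Let $f_i$ equal $1/k$ on the followers of node $i$ and zero elsewhere. Then
$$W=k(f_1e_1^{\mathsf T}+f_2e_2^{\mathsf T}),\qquad W^2=0,\qquad W^{\mathsf T}f_i=e_i,\qquad \mathbb E[x_tx_t^{\mathsf T}]e_2=e_2.$$
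Put $\tau=1-1/T$, $M=f_1f_2^{\mathsf T}+\tau e_1e_2^{\mathsf T}$ and $L=M\bar\Gamma$. Superscripts below denote coordinates.

*Upper bound on $v_*(L)$.* Consider the statistic
$$\Lambda=\sum_{t=0}^{T-1}(f_1^{\mathsf T}y_{t+1})(f_2^{\mathsf T}y_t).$$
In the direction $E$, the states have derivatives $\dot x_0=0$ and $\dot x_{t+1}=Ex_t+WEx_{t-1}$, with the convention $x_{-1}=0$. For $t\ge1$, the variable $f_1^{\mathsf T}x_{t+1}=\theta^1_{t-1}+f_1^{\mathsf T}\theta_t$ is independent of $\dot x_t$. The derivative of $\mathbb E\Lambda$ is therefore
$$\sum_{t<T}\mathbb E\big[(f_1^{\mathsf T}\dot x_{t+1})(f_2^{\mathsf T}x_t)\big]=f_1^{\mathsf T}E\bar\Gamma f_2+(T-1)e_1^{\mathsf T}Ee_2=\langle L,E\rangle.$$

The variables $f_1^{\mathsf T}y_{t+1}$ are centered and i.i.d., with variance $1+(1+r)/k$. They are independent of the variables $f_2^{\mathsf T}y_t$, whose variances are no larger. The Cramér–Rao inequality gives
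$$v_*(L)\le\operatorname{Var}\Lambda\le T\big(1+(1+r)/k\big)^2.$$

*Lower bound on $v_c(L)$.* Up to an additive constant, $\langle M,\Psi_0\rangle$ equals
$$\sum_{t<T}\big(f_1^{\mathsf T}(\theta_t+\upsilon_{t+1})-\upsilon_t^1\big)(f_2^{\mathsf T}y_t)+\tau\sum_{t<T}(\theta_t^1+\upsilon_{t+1}^1)(x_t^2+\upsilon_t^2).$$
This is a bilinear form in the independent Gaussian variables driving the two stars, and $x_t^2$ is itself one of those variables. Distinct monomials are uncorrelated.

The monomials $\theta_t^1x_t^2$, $\theta_t^1\upsilon_t^2$ and $\upsilon_{t+1}^1\upsilon_t^2$ occur only in the second sum. Their variances are $1$, $r$ and $r^2$. Hence $v_c(L)\ge\tau^2T(1+r+r^2)$, and dividing by the bound on $v_*(L)$ proves the theorem. ∎
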